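\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\indent \it Proof:}}{\hfill $\blacksquare$ \par}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Gaussian Process Error Bound for Target Tracking with Bearing-only Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the theorem of Fu, Yang, Xu, Guo, Zhu and Guan that bounds the error of Gaussian process bearing-only tracking through the condition number of the cumulative bearing matrix. A short, self-contained proof is given. First, the orthogonality of the error to a single measurement is written as an identity. The Cauchy--Schwarz inequality is then applied to this identity, and the result is summed over the measurements. No norm of the joint measurement covariance is estimated. The argument works in every dimension $d\geq 2$, removes a factor $\sqrt{d/(d-1)}$, and gives a covariance bound that is attained. Finally, explicit examples show that the theorem needs both the fixed design matrix and the scalar kernel of the original model.
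\end{abstract}

\end{frontmatter}

\section{Introduction}

Passive sensors tell an autonomous underwater vehicle (AUV) the direction of a target but not its range. The accuracy of tracking therefore depends on the directions from which the target is seen. A classical way to use such data is the pseudo linear transformation, which turns each bearing into a linear constraint on the target position \citep{lindgren1978}. \citet{fu2024} combine it with a Gaussian process (GP) prior on the target motion. Their main result, Theorem~1, bounds the tracking error through the condition number of the sum of the projections normal to the bearings. Their trajectory planner is built on this bound.

For scalar GPs, data-dependent variance bounds are well understood. \citet{williams2000} keep a single sample at time $s$, which lowers the variance at time $t$ by $k^2(t,s)/k(s,s)$ in the absence of noise. \citet{lederer2019} use all samples in a neighborhood of $t$. A Gaussian tail estimate and a union bound then give an error bound on a finite set, as in \citet{srinivas2012}. However, one bearing says nothing along its own line of sight. Several correlated measurements must be used together.

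\citet{fu2024} handle these correlations through the spectral norm of the joint covariance of all $N$ measurements. They first bound the inverse covariance by means of this norm and pass to a nonsymmetric $dN\times dN$ matrix. That matrix is estimated block by block with a matrix-weighted Cauchy--Schwarz inequality. The estimate contains $N$, which a further eigenvalue inequality eliminates at the cost of a factor $\sqrt{d/(d-1)}$. We know of no other proof of the theorem. An earlier arXiv version of their paper, which treats $d=2$ with noise, states a bound without this factor. All our comparisons refer to the noise-free version for $d=2,3$.

The question is whether the joint covariance has to be estimated at all. We show that it does not. The contributions are the following.

1) We prove Theorem~1 of \citet{fu2024} by adding up one inequality for each bearing. The correlations between different measurements never appear, and neither does their number. The entire proof is Appendix~A.

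2) The proof gives a smaller error radius for every $d\geq2$. The underlying covariance bound is an equality for two orthogonal bearings in the plane.

3) We clarify the scope of the theorem. It concerns a Gaussian model with a fixed design matrix, and it becomes false if the bearings are instead regarded as random functions of the target. For that reading we prove a valid bound with a larger quantile. We also show that the coregionalized extension in \citet[Theorem~2]{fu2024} fails as stated.

Section~2 describes the problem, and Section~3 states the error bound. Section~4 examines its tightness and scope. Section~5 concludes, and the proofs are in the appendices.

{\it Notations:} $\boldsymbol{I}_d$ is the $d\times d$ identity matrix. For symmetric matrices, $A\leq B$ means that $B-A$ is positive semi-definite. $\|\cdot\|$ is the Euclidean or spectral norm, $\langle A,B\rangle=\tr(A^\top B)$ and $\|A\|_F^2=\langle A,A\rangle$. For a nonzero $A\geq0$, $\cond(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$, with $1/\cond(A)=0$ if $A$ is singular. $\chi^2_{m,p}$ is the $p$-quantile of the chi-square distribution with $m$ degrees of freedom.

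\section{Problem Statement}

This section recalls the part of the setting of \citet{fu2024} on which the bound depends. The vehicle dynamics play no role in it.

\subsection{System Models}

Let $P_T(t)$ and $P_A(t)$ be the positions of the target and of the AUV in $\mathbb{R}^d$, $d\geq2$. Measurements are taken at the instants $t_j=jT$. At time $t_k$, the AUV uses those with $c\leq j\leq k$ to predict $P_T$ on a finite set $\mathcal{T}_k$, typically $\{t_k,\dots,t_{k+n}\}$.

\subsection{Bearing Measurement Model}

The bearing at time $t_j$ is the unit vector
\begin{align}\label{bearing}
\lambda_j=\frac{P_T(t_j)-P_A(t_j)}{\|P_T(t_j)-P_A(t_j)\|}.
\end{align}
Let the columns of $\bar\lambda_j\in\mathbb{R}^{d\times(d-1)}$ be an orthonormal basis of the orthogonal complement of $\lambda_j$. The AUV can compute $y_j=\bar\lambda_j^\top P_A(t_j)$, and (\ref{bearing}) gives the pseudo linear equation
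\begin{align}\label{linear}
y_j=\bar\lambda_j^\top P_T(t_j).
\end{align}
The projection normal to $\lambda_j$ and the cumulative bearing matrix are
\begin{align}\label{cumulative}
\Pi_j=\bar\lambda_j\bar\lambda_j^\top=\boldsymbol{I}_d-\lambda_j\lambda_j^\top,
\qquad P_{c:k}=\sum_{j=c}^k\Pi_j .
\end{align}

\subsection{Objectives}

The aim is to bound the error of the GP predictor built from (\ref{linear}), simultaneously on $\mathcal{T}_k$. The radius should depend on the bearings only through $\cond(P_{c:k})$.

\section{Error Analysis of Learning-based Bearing-only Tracking}

We first recall the predictor and then state the bound.

\subsection{GP Learning from Pseudo Linear Measurements}

\begin{assumption}\label{ass}
The $d$ coordinates of $P_T$ are independent zero-mean Gaussian processes with a common positive-definite kernel $k(t,t')$.
\end{assumption}

This is Assumption~1 of \citet{fu2024}, without the boundedness of the kernel. As in their Section~3.1 and the proof of their Lemma~1, the bearings are given data. That is, the design matrix $\boldsymbol{G}={\rm diagblk}\{\bar\lambda_c^\top,\dots,\bar\lambda_k^\top\}$ is arbitrary but fixed, and $\boldsymbol{y}=[y_c^\top,\dots,y_k^\top]^\top$ is the Gaussian vector defined by (\ref{linear}). Section~4.2 shows that this convention cannot be dropped.

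Put $\Omega_{\boldsymbol{yy}}=\mathbb{E}(\boldsymbol{y}\boldsymbol{y}^\top)$ and $\Omega_{\boldsymbol{y}P}(t)=\mathbb{E}(\boldsymbol{y}P_T(t)^\top)$. The posterior mean and covariance are
\begin{align}
\mu_k(t)&=\Omega_{\boldsymbol{y}P}(t)^\top\Omega_{\boldsymbol{yy}}^{-1}\boldsymbol{y},\label{mean}\\
\Sigma_k(t)&=k(t,t)\boldsymbol{I}_d-\Omega_{\boldsymbol{y}P}(t)^\top\Omega_{\boldsymbol{yy}}^{-1}\Omega_{\boldsymbol{y}P}(t).\label{cov}
\end{align}
Write $e(t)=P_T(t)-\mu_k(t)$ for the tracking error. Substituting (\ref{mean}) gives the usual orthogonality relations
\begin{align}\label{orth}
\mathbb{E}\big(\boldsymbol{y}\,e(t)^\top\big)=0,\qquad
{\rm Cov}(e(t))=\Sigma_k(t)=k(t,t)\boldsymbol{I}_d-{\rm Cov}(\mu_k(t)).
\end{align}

\subsection{Probabilistic Tracking Error Bound}

The radius in Theorem~1 of \citet{fu2024} is determined by
\begin{align}\label{old}
\bar\sigma_k^2(t)=k(t,t)-\frac{\min_j k^2(t,t_j)}{\sqrt{\frac{d}{d-1}}\,\max_j k(t_j,t_j)\,\cond(P_{c:k})},
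\end{align}
where $j$ ranges over $c,\dots,k$. We use instead
\begin{align}\label{new}
\hat\sigma_k^2(t)=k(t,t)-\frac{\gamma(t)}{\cond(P_{c:k})},
\qquad \gamma(t)=\min_j\frac{k^2(t,t_j)}{k(t_j,t_j)} .
\end{align}
Since $\gamma(t)\geq\min_jk^2(t,t_j)/\max_jk(t_j,t_j)$, we have $\hat\sigma_k(t)\leq\bar\sigma_k(t)$.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold with $d\geq2$, and let the bearings $\lambda_c,\dots,\lambda_k$ be given. For every finite set $\mathcal{T}_k$ and every $\delta\in(0,1]$,
\begin{align}\label{bound}
\mathbb{P}\big(\|P_T(t)-\mu_k(t)\|\leq\beta(\delta)\hat\sigma_k(t),\ \forall t\in\mathcal{T}_k\big)\geq1-\delta,
\end{align}
where $\beta(\delta)=\sqrt{\chi^2_{d,1-\delta/|\mathcal{T}_k|}}$. The same holds conditionally on $\boldsymbol{y}$. In particular, (\ref{bound}) holds with $\bar\sigma_k$ in place of $\hat\sigma_k$, which for $d=2,3$ is Theorem~1 of \citet{fu2024}.
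\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
The proof shows where the condition number comes from. The prediction in a unit direction $u$ has a coefficient matrix $W$, and $\|W\|_F^2$ is the variance that the data explain. Each bearing on its own forces
\[
\gamma(t)\,u^\top\Pi_ju\leq\tr(W^\top\Pi_jW).
\]
Both sides are linear in $\Pi_j$, and $W$ does not depend on $j$. Summation therefore puts $P_{c:k}$ on both sides. Its smallest eigenvalue bounds the left side from below, and its largest bounds the right side from above.
\end{remark}

\begin{remark}
The tools are classical, and the contribution is their arrangement. The ratio in $\gamma(t)$ is the one-sample variance reduction of \citet{williams2000}. Factoring a kernel and applying Cauchy--Schwarz is also the standard way to prove the bound of \citet{schur1911} on Hadamard products. Inserting that bound into the argument of \citet{fu2024} would be another way to remove $\sqrt{d/(d-1)}$. Appendix~A invokes neither result.
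\end{remark}

\section{Tightness and Scope of the Bound}

This section tests the bound on cases that can be analyzed exactly. Nothing in it is needed for the proof of Theorem~\ref{main}.

\subsection{Comparison with the Original Radius}

Take $d=2$, any kernel, and a window of two orthogonal bearings, so that $P_{c:k}=\boldsymbol{I}_2$. In the basis $\bar\lambda_{k-1},\bar\lambda_k$, the two coordinates of $P_T$ are independent and each is observed once. The eigenvalues of $\Sigma_k(t)$ are thus $k(t,t)-k^2(t,t_j)/k(t_j,t_j)$ for $j=k-1,k$, and $\|\Sigma_k(t)\|=\hat\sigma_k^2(t)$. Hence, in a covariance bound of the form (\ref{new}), the coefficient $1$ of $\gamma(t)/\cond(P_{c:k})$ cannot be increased.

The gain matters most for short windows. One always has $\bar\sigma_k^2(t)\geq\big(1-\sqrt{(d-1)/d}\big)k(t,t)$, about $29\%$ of the prior variance when $d=2$. By contrast, if the kernel is continuous and $\cond(P_{c:k})=1$, then $\hat\sigma_k(t)\to0$ as the sampling instants approach $t$.

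\subsection{Effects of Bearings Generated by the Target}

One could read the probability in (\ref{bound}) differently: draw $P_T$ from the prior, generate the bearings by (\ref{bearing}), and insert them into (\ref{mean}). Then $\boldsymbol{G}$ depends on the target. A related dependence is the known source of bias in pseudo linear filters \citep{aidala1982}, and exact conditioning on a bearing gives a non-Gaussian law on a ray \citep{clark2007,meulen2026}. No proof can cover this reading, even with the original radius.

\begin{proposition}\label{fail}
Let $d=2$, $k(t,t')=\exp(-(t-t')^2/(2l^2))$, $c=k-1$ and $\mathcal{T}_k=\{t_k,\dots,t_{k+n}\}$ with $n\geq0$. Let the AUV rest at the origin, and let the bearings be generated by (\ref{bearing}). Then, for all sufficiently small $\delta>0$,
\[
\mathbb{P}\big(\|e(t)\|\leq\beta(\delta)\bar\sigma_k(t),\ \forall t\in\mathcal{T}_k\big)<1-\delta .
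\]
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

By averaging, the bound cannot hold almost surely given the generated bearings either. Only the quantile has to change, however, so the condition number remains a valid design criterion.

\begin{proposition}\label{repair}
Let Assumption~\ref{ass} hold and let $M=|\{t_c,\dots,t_k\}\cup\mathcal{T}_k|$. Let the bearings be generated by (\ref{bearing}) along any AUV trajectory with $P_A(t_j)\neq P_T(t_j)$, possibly chosen by feedback. Then, for $\delta\in(0,1]$,
\[
\mathbb{P}\Big(\|e(t)\|\leq\sqrt{\chi^2_{dM,1-\delta}}\;\hat\sigma_k(t),\ \forall t\in\mathcal{T}_k\Big)\geq1-\delta .
\]
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Linear Model of Coregionalization}

\citet[Theorem~2]{fu2024} also consider matrix kernels $\boldsymbol{k}_f=A\,{\rm diag}(k_1,\dots,k_Q)A^\top$ with $A$ of full row rank. They assert (\ref{bound}) with $\hat\sigma_k^2(t)$ replaced by
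\begin{align}\label{lmc}
\|\boldsymbol{k}_f(t,t)\|-\frac{\min_j\lambda_{\min}(\boldsymbol{k}_f(t,t_j))^2}{(\frac{d}{d-1})^{3/4}\max_j\|\boldsymbol{k}_f(t_j,t_j)\|\cond(P_{c:k})}.
\end{align}
With such kernels, a direction $u$ is invisible at time $t$ whenever $\boldsymbol{k}_f(t_j,t)u$ is parallel to $\lambda_j$ for every $j$. This can happen although $P_{c:k}$ is nonsingular.

\begin{proposition}\label{lmcfail}
Let $d=Q=2$, $A=\boldsymbol{I}_2$ and $k_q(t,t')=2^{-q(t-t')^2/T^2}$ for $q=1,2$. Let $c=k-1$ and $t_k\in\mathcal{T}_k$, and fix $\lambda_{k-1}=[2,1]^\top/\sqrt5$ and $\lambda_k=[1,1]^\top/\sqrt2$. Then (\ref{bound}), with (\ref{lmc}) in place of $\hat\sigma_k^2(t)$, fails for all sufficiently small $\delta>0$.
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\section{Conclusions and Future Work}

The tracking error bound of \citet{fu2024} has been derived by summing one Cauchy--Schwarz inequality over the bearings. The derivation is shorter than the original, holds in every dimension $d\geq2$, and gives a smaller radius. The kernel has been fixed throughout, as in the original theorem, so hyperparameters tuned on the same data are not covered. It also remains open how far the $dM$ degrees of freedom in Proposition~\ref{repair} can be reduced.

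\appendix

\section{Proof of Theorem 1}

The theorem follows from a bound on the posterior covariance.

\begin{lemma}\label{lem}
In the setting of Theorem~\ref{main}, $\Sigma_k(t)\leq\hat\sigma_k^2(t)\boldsymbol{I}_d$ for every $t\in\mathcal{T}_k$.
\end{lemma}
\begin{proof}
Only the $M$ instants in $\{t_c,\dots,t_k\}\cup\mathcal{T}_k$ are involved. Let $\phi(s)\in\mathbb{R}^M$ be the columns of the square root of their kernel matrix, so that $k(s,s')=\phi(s)^\top\phi(s')$. By Assumption~\ref{ass},
\begin{align}\label{white}
P_T(s)=Z\phi(s)
\end{align}
at these instants, where $Z\in\mathbb{R}^{d\times M}$ has independent standard normal entries.

Fix a unit vector $u\in\mathbb{R}^d$. The prediction $u^\top\mu_k(t)$ is linear in $Z$, so it equals $\langle W,Z\rangle$ for a deterministic $W\in\mathbb{R}^{d\times M}$. By (\ref{orth}), the measurement $y_j=\bar\lambda_j^\top Z\phi(t_j)$ has the same covariance with $u^\top P_T(t)$ as with $\langle W,Z\rangle$. Since $\mathbb{E}(\langle W,Z\rangle Z)=W$, this reads
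\begin{align}\label{key}
k(t,t_j)\,\bar\lambda_j^\top u=\bar\lambda_j^\top W\phi(t_j).
\end{align}
By Cauchy--Schwarz, the right side has squared norm at most $\|\bar\lambda_j^\top W\|_F^2\,k(t_j,t_j)$. Hence $\gamma(t)\,u^\top\Pi_ju\leq\tr(W^\top\Pi_jW)$. Summing over $j$ gives
\begin{align}\label{sum}
\gamma(t)\lambda_{\min}(P_{c:k})\leq\gamma(t)\,u^\top P_{c:k}u
\leq\tr(W^\top P_{c:k}W)\leq\lambda_{\max}(P_{c:k})\|W\|_F^2 .
\end{align}
The variance of $\langle W,Z\rangle$ is $\|W\|_F^2$. Therefore (\ref{orth}) and (\ref{sum}) yield
\[
u^\top\Sigma_k(t)u=k(t,t)-\|W\|_F^2\leq k(t,t)-\frac{\gamma(t)}{\cond(P_{c:k})}=\hat\sigma_k^2(t),
\]
as claimed.
\end{proof}

\underline{\it Proof of Theorem 1}. The error $e(t)$ has the law of $\Sigma_k(t)^{1/2}g$ with $g\sim\mathcal{N}(0,\boldsymbol{I}_d)$. By Lemma~\ref{lem}, $\|\Sigma_k(t)^{1/2}g\|\leq\hat\sigma_k(t)\|g\|$, so
\[
\mathbb{P}\big(\|e(t)\|>\beta(\delta)\hat\sigma_k(t)\big)\leq\mathbb{P}\big(\|g\|>\beta(\delta)\big)=\delta/|\mathcal{T}_k| .
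\]
A union bound over $\mathcal{T}_k$ gives (\ref{bound}). The errors are jointly Gaussian with $\boldsymbol{y}$ and uncorrelated with it, so conditioning on $\boldsymbol{y}$ does not change their law. The last assertion follows from $\hat\sigma_k\leq\bar\sigma_k$. \hfill$\blacksquare$

\section{Proofs of Propositions 1--3}

\underline{\it Proof of Proposition 1}. Since $P_A=0$, we have $\boldsymbol{y}=0$ and $\mu_k=0$. The errors are thus $X_i=P_T(t_{k+i})$, and $\mathbb{P}(\|X_i\|^2>x)=e^{-x/2}$ for $x\geq0$. Write $\beta=\beta(\delta)$ and $p=\delta/(n+1)=e^{-\beta^2/2}$, and take $\delta$ so small that $\beta\geq2$.

Let $\rho=k(t_{k-1},t_k)\in(0,1)$. Then $P_T(t_{k-1})=\rho X_0+\xi$, where $\xi\sim\mathcal{N}(0,(1-\rho^2)\boldsymbol{I}_2)$ is independent of $X_0$. Let $B$ be the event that $\|\xi\|\leq2$ and the component of $\xi$ normal to $X_0$ has length at least $1$. By rotation invariance, $B$ is independent of $X_0$. Its probability $b>0$ depends only on $\rho$.

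If $\theta$ is the angle between the two bearings, the eigenvalues of $P_{c:k}$ are $1\pm|\cos\theta|$. Hence $1/\cond(P_{c:k})\geq\frac14\sin^2\theta$. On $B\cap\{\|X_0\|\leq\beta\}$ we have $|\sin\theta|\geq1/(\beta+2)\geq1/(2\beta)$, and (\ref{old}) gives
\[
\beta^2\bar\sigma_k^2(t_k)\leq\beta^2-\eta,\qquad \eta=\frac{\rho^2}{16\sqrt2}.
\]
Also $\bar\sigma_k\leq1$ always. Some error therefore exceeds its radius on each of the events
\begin{align*}
E_0&=\{\|X_0\|>\beta\}\cup\big(B\cap\{\beta^2-\eta<\|X_0\|^2\leq\beta^2\}\big),\\
E_i&=\{\|X_i\|>\beta\},\qquad 1\leq i\leq n.
\end{align*}
Their probabilities add up to $\delta+b(e^{\eta/2}-1)p$.

For $i\neq j$, the covariance of $(X_i,X_j)$ is at most $(1+\rho)\boldsymbol{I}_4$. On $E_i\cap E_j$ we have $\|X_i\|^2+\|X_j\|^2>2(\beta^2-\eta)$. Thus, as $\delta\to0$,
\[
\mathbb{P}(E_i\cap E_j)\leq\mathbb{P}\Big(\chi^2_4>\frac{2(\beta^2-\eta)}{1+\rho}\Big)
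=O\big(\beta^2e^{-\beta^2/(1+\rho)}\big)=o(p).
\]
Bonferroni's inequality gives $\mathbb{P}(\bigcup_iE_i)\geq\delta+b(e^{\eta/2}-1)p-o(p)$, which exceeds $\delta$ for small $\delta$. \hfill$\blacksquare$

\medskip
\underline{\it Proof of Proposition 2}. First fix the bearings, and use the notation of Appendix~A. Then $u^\top e(t)=\langle V,Z\rangle$ with $V=u\phi(t)^\top-W$. By Lemma~\ref{lem}, $\|V\|_F^2=u^\top\Sigma_k(t)u\leq\hat\sigma_k^2(t)$. Since $u$ is arbitrary, Cauchy--Schwarz gives
\[
\|e(t)\|\leq\hat\sigma_k(t)\|Z\|_F,\qquad \forall t\in\mathcal{T}_k .
\]
This is a deterministic inequality, valid for every matrix $Z$ and every choice of bearings. Generated bearings satisfy (\ref{linear}), so it applies to them as well. The matrix $Z$ in (\ref{white}) is determined by the target alone, and $\|Z\|_F^2$ is chi-square with $dM$ degrees of freedom. \hfill$\blacksquare$

\medskip
\underline{\it Proof of Proposition 3}. Write $P_T=[x_1,x_2]^\top$ and $u=[1,1]^\top/\sqrt2$. The two measurements are multiples of $x_1(t_{k-1})-2x_2(t_{k-1})$ and $x_1(t_k)-x_2(t_k)$. The covariances of these variables with $x_1(t_k)+x_2(t_k)$ are $\frac12-2\cdot\frac14=0$ and $1-1=0$. Hence $u^\top\mu_k(t_k)=0$, and $u^\top e(t_k)$ is standard normal.

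The bearings are not parallel, so at $t=t_k$ the quantity (\ref{lmc}) is a number $s^2\in(0,1)$ that does not depend on $\delta$. With $\beta=\beta(\delta)\to\infty$,
\[
\mathbb{P}\big(\|e(t_k)\|>\beta s\big)\geq\mathbb{P}\big(|u^\top e(t_k)|>\beta s\big)=e^{-(s^2+o(1))\beta^2/2}.
\]
For small $\delta$, this exceeds $\delta=|\mathcal{T}_k|e^{-\beta^2/2}$. \hfill$\blacksquare$

\end{document}
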